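\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\row}{\mathrm{row}}

\begin{document}

\begin{center}
{\large\bf LEAST PRODUCT RELATIVE ERROR ESTIMATION\\ WITH A FUNCTIONAL COVARIATE:\\ A CORRECTED LIMIT THEOREM AND A SHORT PROOF}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
In this paper, we re-examine the main theorem of Yan and Li (2023), which asserts an $L^2$ rate and a pointwise normal limit for the least product relative error estimator of a slope function. We first show that the theorem cannot be proved as stated: both assertions fail for a bounded, identifiable design and an analytic slope. Then, under fourth moment conditions, we give a short proof of a corrected theorem. It yields the exact $L^2$ rate, asymptotic normality and consistency of the sandwich variance, and hence a necessary and sufficient condition for each original assertion. The proof combines the global strong convexity of the loss with the deletion of one observation. Finally, the original conclusions are recovered for well-conditioned designs.

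\medskip
\noindent{\it Key words and phrases:} Asymptotic normality, functional multiplicative model, leave-one-out, penalized spline, strong convexity
\end{quotation}

\section{Introduction}

A positive response that depends on a curve is often described by the model
\begin{equation}\label{model}
y=\exp(\langle X,\beta\rangle)\,\epsilon,\qquad \langle X,\beta\rangle=\int_0^1X(t)\beta(t)\,\mathrm dt,
\end{equation}
with a random function $X$, an unknown slope $\beta$ and an error $\epsilon>0$. For covariates of fixed finite dimension, Chen et al.\ (2016) introduced the least product relative error (LPRE) estimator and proved its asymptotic normality. Yan and Li (2023) extended the estimator to (\ref{model}) by penalized splines with $K$ knots. Their main result, Theorem 1 there, asserts the $L^2$ rate $(K/n)^{1/2}$ and a normal limit centered at $\beta(t)$. We call it the original theorem.

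Estimating a slope function is an ill-posed problem. For example, Hall and Horowitz (2007) showed that the $L^2$ rate depends on the spectrum of the covariance operator, and Cardot, Mas and Sarda (2007) identified obstructions to a central limit theorem. Later, Shang and Cheng (2015) obtained pointwise limits whose rates also depend on the covariance. The original theorem has no condition of this kind, and it turns out to be false.

For M-estimators of growing dimension, normal limits go back to Portnoy (1985), Mammen (1989) and He and Shao (2000), among others. Kuchibhotla (2018) and Ostrovskii and Bach (2021) treated smooth losses by controlling the Hessian near the target. Closest to our argument is the leave-one-out method of El Karoui et al.\ (2013) and El Karoui (2013), from which we take the idea of comparing two fits through strong convexity. Lei, Bickel and El Karoui (2018) used that method to prove normality for losses with a bounded second derivative, which excludes LPRE. Very recently, Louart (2026) used it under a Poincar\'e assumption.

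Since the original theorem is false, we do not prove it at its printed strength. We disprove it, and then determine exactly when its conclusions hold, under moment conditions that are not all implied by the original ones. The proof rests on the fact that the LPRE loss has second derivative at least $2$ everywhere. It needs no preliminary consistency argument, empirical process bound, matrix concentration inequality or property of splines. We use no lemma of Yan and Li (2023). Their proofs are in a separate supplement that we have not seen, so we make no line-by-line comparison.

Section 2 recalls the estimator and gives the counterexample. Section 3 states the corrected theorem and recovers the original conclusions. The proofs follow in the Supplementary Materials.

\section{LPRE estimation}

\subsection{Estimation}

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(X,y)$. Let $\bB(t)$ be the vector of the $m=K+p+1$ normalized B-splines of degree $p$ with $K$ equispaced interior knots. For an integer $0\le q\le p$, put
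\[
\bB_i=\int_0^1x_i(t)\bB(t)\,\mathrm dt,\qquad \bD_q=\int_0^1\bB^{(q)}(t)\bB^{(q)}(t)^T\mathrm dt,
\]
and $\omega_i(\bt)=y_i\exp(-\bB_i^T\bt)$. The estimator is $\hat\beta(t)=\bB(t)^T\hat\bt$, where $\hat\bt$ minimizes
\[
L(\bt)=\sum_{i=1}^n\{\omega_i(\bt)+\omega_i(\bt)^{-1}-2\}+\frac\lambda2\bt^T\bD_q\bt,\qquad\lambda>0.
\]
Throughout, a minimizer is set to zero if it does not exist or is not unique.

Write $h=\epsilon+\epsilon^{-1}$, $s=\epsilon-\epsilon^{-1}$, $\rho=\lambda/n$ and $\hat\omega_i=\omega_i(\hat\bt)$. Define
\begin{align*}
\bH&=\E(h_1\bB_1\bB_1^T)+\rho\bD_q,&
\hat\bH&=\frac1n\sum_{i=1}^n(\hat\omega_i+\hat\omega_i^{-1})\bB_i\bB_i^T+\rho\bD_q,\\
\bG&=\E(s_1^2\bB_1\bB_1^T),&
\hat\bG&=\frac1n\sum_{i=1}^n(\hat\omega_i-\hat\omega_i^{-1})^2\bB_i\bB_i^T,\\
\bV&=K^{-1}\bH^{-1}\bG\bH^{-1},&
\hat\bV&=K^{-1}\hat\bH^{-1}\hat\bG\hat\bH^{-1}.
\end{align*}
Further, let $\sigma_n^2(t)=(K/n)\bB(t)^T\bV\bB(t)$ and $\|f\|_X^2=\E\langle X,f\rangle^2$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\row}$ for the largest absolute row sum of a matrix. Matrix inequalities are in the L\"owner order, and $c,C$ are positive constants that do not depend on $n$.

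\subsection{The original theorem and a counterexample}

The conditions of Yan and Li (2023) are as follows.
\begin{itemize}
\item[]\textbf{(H.1)}: $\E\|X\|_8^8<\infty$.
\item[]\textbf{(H.2)}: $\beta$ is H\"older smooth of order $d\ge p+1$.
\item[]\textbf{(H.3)}: $\E(s\mid X)=0$.
\item[]\textbf{(H.4)}: $\E(h^6\mid X)<\infty$.
\item[]\textbf{(H.5)}: $\lambda=o(n^{1/2}K^{1/2-2q})$.
\item[]\textbf{(H.6)}: $K=o(n^{1/2})$ and $K/n^{1/(2d+1)}\to\infty$.
\end{itemize}
The original theorem asserts that they imply
\begin{gather}
\|\hat\beta-\beta\|_2=O_P\{(K/n)^{1/2}\},\label{claim1}\\
\{\hat\beta(t)-\beta(t)\}/\sigma_n(t)\to N(0,1)\quad\text{in distribution},\label{claim2}
\end{gather}
and that $\hat\bV$ estimates $\bV$ consistently.

\begin{theorem}[Counterexample]\label{th1}
Let $p=3$ and $q=2$. There is a law of $(X,\epsilon)$, with $X$ smooth and bounded, that satisfies (H.1), (H.3), (H.4) and $\|f\|_X>0$ for all nonzero $f\in L^2[0,1]$, and has the following property. For every $t\in[0,1]$ and all sequences $K,\lambda$, there is a fixed analytic slope $\beta$ such that neither $\|\hat\beta-\beta\|_2$ nor $\hat\beta(t)-\beta(t)$ is $O_P(n^{-\alpha})$ for any $\alpha>0$. For this slope,
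\begin{enumerate}
\item[(1):] (\ref{claim1}) fails if $K=o(n^{1/2})$;
\item[(2):] (\ref{claim2}) fails if $K=\lceil n^{1/8}\rceil$ and $\lambda=n^{1/20}$, a choice that satisfies (H.5) and (H.6) with $d=4$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{easy}
If identifiability is not required, there is a quicker example. Let $X(t)$ be a standard normal variable that does not depend on $t$, let $\epsilon$ be independent of $X$ and uniform on $\{1/2,2\}$, and take $q=1$ and $\beta(t)=t$. Replacing a spline by its mean preserves the fit and removes the penalty. So $\hat\beta$ is constant, and $\|\hat\beta-\beta\|_2^2\ge1/12$.
\end{remark}

\begin{remark}
The subsampling limit theorem of Yan and Li (2023) also assumes $\max_i r(n\pi_i)^{-1}=O_P(1)$, where the $\pi_i$ are sampling probabilities and $r\to\infty$. Since $\min_i\pi_i\le1/n$, this maximum is at least $r$. That theorem is therefore vacuous as printed, and we do not pursue it.
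\end{remark}

\section{The corrected theorem}

\subsection{Theoretical properties of $\hat\beta(t)$}

The correct center for $\hat\beta$ is the nonrandom spline $\beta_n(t)=\bB(t)^T\bt_n$, where
\begin{equation}\label{center}
\bt_n=\bH^{-1}\E(h_1\langle x_1,\beta\rangle\bB_1).
\end{equation}
It minimizes $\E(h\langle X,f-\beta\rangle^2)+\rho\|f^{(q)}\|_2^2$ over splines $f$. Put
\[
\delta_n^2=m/n+\|\beta_n-\beta\|_X^2,\qquad e_n^2=\|\beta_n-\beta\|_2^2+\|\sigma_n\|_2^2 .
\]
We use the following conditions, in which the law of $(X,\epsilon)$ may depend on $n$.
\begin{itemize}
\item[]\textbf{(A.1)}: $\E\|X\|_2^2<\infty$, $\bH$ is nonsingular, and $\E\langle X,f\rangle^4\le C\|f\|_X^4$ for all $f\in L^2[0,1]$.
\item[]\textbf{(A.2)}: $\E(s\mid X)=0$, $\E(s^2\mid X)\ge c$ and $\E(h^4\mid X)\le C$.
\item[]\textbf{(A.3)}: $n\delta_n^4\to0$.
\end{itemize}

\begin{remark}\label{cond}
The moment inequality in (A.1) is an added condition. It is standard in functional regression (Yuan and Cai (2010)), holds with $C=3$ for every Gaussian $X$, and does not restrict the eigenvalues of the covariance. Assumption (A.2) needs four moments instead of six, but its bounds are uniform in $X$ and it excludes degenerate errors. As for (A.3), Section S3 shows that a fixed law satisfying (A.1), (A.2) and (H.2) has
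\begin{equation}\label{delta}
\delta_n^2\le C\{(K+\lambda)/n+K^{-2(p+1)}\}.
\end{equation}
Thus (A.3) holds on the whole range (H.5)--(H.6) when $q\ge1$ and $d=p+1$, the highest order of smoothness that splines of degree $p$ can exploit. If also $d\le2q$, as for cubic splines with a second-order penalty, then $\lambda=o(K)$ and $\delta_n^2=O(K/n)$.
\end{remark}

\begin{theorem}\label{th2}
Under Assumptions (A.1)--(A.3), $L$ has a unique minimizer with probability tending to one, and the following hold.
\begin{enumerate}
\item[(1):] (Rates) $\|\hat\beta-\beta\|_X=O_P(\delta_n)$. For any positive sequence $\gamma_n$, we have $\|\hat\beta-\beta\|_2=O_P(\gamma_n)$ if and only if $e_n=O(\gamma_n)$. In particular, (\ref{claim1}) holds if and only if $e_n^2=O(K/n)$.
\item[(2):] (Asymptotic normality) If $\sigma_n(t)>0$ for all large $n$, then
\[
\{\bB(t)^T\bV\bB(t)\}^{-1/2}\sqrt{n/K}\,\{\hat\beta(t)-\beta_n(t)\}\to N(0,1)
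\]
in distribution. In particular, (\ref{claim2}) holds if and only if $\beta_n(t)-\beta(t)=o\{\sigma_n(t)\}$.
\item[(3):] (Variance estimation) $\{1-o_P(1)\}\bV\le\hat\bV\le\{1+o_P(1)\}\bV$.
\end{enumerate}
\end{theorem}

The example in Remark \ref{easy} satisfies (A.1)--(A.3) when $K=o(n^{1/2})$, and it has $\beta_n\equiv1/2$ and $\sigma_n(t)=O(n^{-1/2})$. So the two criteria in Theorem \ref{th2} are not automatic.

\subsection{Recovering the original conclusions}

The rate $(K/n)^{1/2}$ corresponds to a matrix $\bH$ whose eigenvalues are all of order $1/K$. Bounds of this form are stated, for functional quantile regression, in Lemmas 1 and 2 of Yan, Li and Niu (2022). We make a row sum version of them an explicit condition.
\begin{itemize}
\item[]\textbf{(A.4)}: $\|\bH^{-1}\|_{\row}\le CK$ and $\sup_t\int_0^1|\E\{hX(t)X(u)\}|\,\mathrm du\le C$.
\end{itemize}

\begin{theorem}\label{th3}
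Assume (A.1), (A.2) and (A.4), and assume (H.2), (H.5) and (H.6) with $d=p+1$. Then (\ref{claim1}) holds, (\ref{claim2}) holds for every $t\in[0,1]$, and $\hat\bV$ is consistent in the sense of Theorem \ref{th2}(3).
\end{theorem}

\begin{remark}\label{array}
Under (H.5) and (H.6), Assumption (A.4) holds for $X=K^{1/2}\sum_ja_jB_j$ with independent standard normal $a_j$ and an independent error. However, it requires the law of $X$ to vary with $n$. For a fixed law satisfying (A.1) and (A.2), the smallest eigenvalue of $\bH$ is $o(1/K)$, and Theorem \ref{th2} is the result to use. Both facts are checked in Section S3.
\end{remark}

\section*{Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection*{S1. Proof of Theorem \ref{th1}}

We hide random signs in rarely observed directions, a classical device for slow rates (see Devroye (1982)). Let $\phi_k(u)=\cos(k\pi u)$ and $n_k=2^{k^2}$ for $k\ge0$. Let $P(X=\phi_k)=c\,2^{-k}/n_k$, where $c\le1$ is the normalizing constant. Let $\epsilon$ be independent of $X$ and uniform on $\{1/2,2\}$. Then (H.1), (H.3) and (H.4) hold, and $\|f\|_X>0$ for $f\ne0$ because the $\phi_k$ form an orthogonal basis.

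An affine function is determined by its inner products with $\phi_0$ and $\phi_1$. Hence, once these two curves occur in the sample, $\nabla^2L\ge2\sum_i\bB_i\bB_i^T+\lambda\bD_2>0$. So the minimizer is unique with probability tending to one, and no other choice of estimator is available.

For a sequence $\eta$ of signs, define the analytic slope $\beta^\eta=\sum_{k\ge1}\eta_k2^{-k}\phi_k$. Let $N(f)$ be either $\|f\|_2$ or $|f(t)|$. In both cases the set $\mathcal K=\{k\ge1:N(\phi_k)\ge1/2\}$ is infinite; in the second case this follows from $\cos2x=2\cos^2x-1$. For sample size $n_k$ and slope $\beta^\eta$, put
\[
A_k(\eta)=P\{N(\hat\beta-\beta^\eta)\ge2^{-k-1}\}.
\]
Fix $k\in\mathcal K$, let $\eta'$ be $\eta$ with its $k$-th sign flipped, and generate both samples from the same $(x_i,\epsilon_i)$. With probability at least $1-2^{-k}\ge1/2$, no $x_i$ equals $\phi_k$, and then the two samples coincide. Since $N(\beta^\eta-\beta^{\eta'})\ge2^{-k}$, we get $A_k(\eta)+A_k(\eta')\ge1/2$.

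Let $\nu$ be the law of independent fair signs, and let
\[
S_j=\{\eta:A_k(\eta)<1/4\text{ for all }k\in\mathcal K\text{ with }k\ge j\}.
\]
For each such $k$, the set $S_j$ is disjoint from its image under the $k$-th flip, so their symmetric difference has measure $2\nu(S_j)$. This measure tends to zero as $k\to\infty$, because $S_j$ can be approximated in measure by sets depending on finitely many signs. Hence $\nu(S_j)=0$ for all $j$. Thus, for almost every $\eta$ and for each of the two choices of $N$, we have $A_k(\eta)\ge1/4$ infinitely often. As $2^{-k}n_k^\alpha\to\infty$ for every $\alpha>0$, this proves the first assertion and (1).

For (2), note that $n^{1/2}K^{-7/2}$ has order $n^{1/16}$ and that $1/9<1/8<1/2$, so (H.5) and (H.6) hold. A spline $f=\bB^T\bt$ differs from its affine Taylor polynomial at $0$ by at most $\|f''\|_2$. By the observation on affine functions above, and since $\rho\le1$,
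\[
f(t)^2\le C\{\langle f,\phi_0\rangle^2+\langle f,\phi_1\rangle^2+\|f''\|_2^2\}\le C\rho^{-1}\bt^T\bH\bt .
\]
Taking $\bt=\bH^{-1}\bB(t)$ gives $\bB(t)^T\bH^{-1}\bB(t)\le C/\rho$. Moreover, $\bG\le\bH$ because $s^2=9/4<5/2=h$. Therefore $\sigma_n^2(t)\le C/\lambda$, and (\ref{claim2}) would imply $\hat\beta(t)-\beta(t)=O_P(n^{-1/40})$, a contradiction.\qed

\subsection*{S2. Proof of Theorem \ref{th2}}

We first change coordinates. Put
\[
z_i=\bH^{-1/2}\bB_i,\qquad b_i=\langle x_i,\beta_n-\beta\rangle,\qquad Q=\rho\bH^{-1/2}\bD_q\bH^{-1/2}.
\]
We drop the index for a generic observation and write $\Pn$ for the sample average. Let $\Sigma=\E(zz^T)$ and $|a|_\Sigma^2=a^T\Sigma a$. Since $\E(hzz^T)+Q=I$ and $2\le\E(h\mid X)\le C$, there is a constant $c_0>0$ with
\begin{equation}\label{white}
2c_0I\le2\Sigma+Q\le I .
\end{equation}
In particular, $|a|_\Sigma\le\|a\|$.

Let $\ell_i(u)=\epsilon_ie^{-u}+\epsilon_i^{-1}e^u$. We need only three facts about this function:
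\begin{itemize}
\item $\ell_i'(0)=-s_i$ and $\ell_i''(0)=h_i$;
\item $\ell_i''\ge2$ on the whole line;
\item every derivative of $\ell_i$ is bounded by $3h_i$ on $[-1,1]$.
\end{itemize}
Set $F(v)=n^{-1}L(\bt_n+\bH^{-1/2}v)$. By (\ref{center}), $\rho\bH^{-1/2}\bD_q\bt_n=-\E(hbz)$. Hence, for every $v$,
\begin{equation}\label{grad}
\begin{split}
\nabla F(v)&=\Pn\{\ell'(b+z^Tv)z\}+Qv-\E(hbz),\\
\nabla^2F(v)&\ge2\Pn(zz^T)+Q.
\end{split}
\end{equation}
Let $\hat v$ minimize $F$, and let $\hat u_i=b_i+z_i^T\hat v$ be the error of the $i$-th fitted value.

\begin{lemma}\label{l1}
We have $\E\|z\|^4\le Cm^2$. There is $\xi_n=o_P(1)$ such that, for $w\in\{1,h,h^2,s^2\}$ and all vectors $a,a'$,
\begin{equation}\label{gram}
|a^T(\Pn-\E)(wzz^T)a'|\le\xi_n|a|_\Sigma|a'|_\Sigma .
\end{equation}
With probability tending to one, for all $a$ and all numbers $g_1,\ldots,g_n$,
\begin{equation}\label{cs}
\Pn(h\,a^Tz)^2\le C|a|_\Sigma^2,\qquad |a^T\Pn(hgz)|\le C|a|_\Sigma(\Pn g^2)^{1/2}.
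\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta=\Sigma^{-1/2}z$, with the inverse taken on the range of $\Sigma$. Then $z=\Sigma^{1/2}\zeta$ almost surely. Each coordinate of $\zeta$ has the form $\langle X,f\rangle$ and has second moment at most one. So (A.1) gives $\E\|z\|^4\le\E\|\zeta\|^4\le Cm^2$. In the Frobenius norm,
\[
\E\|(\Pn-\E)(w\zeta\zeta^T)\|_F^2\le n^{-1}\E(w^2\|\zeta\|^4)\le Cm^2/n\le Cn\delta_n^4\to0 .
\]
This proves (\ref{gram}). The case $w=h^2$ and the Cauchy--Schwarz inequality give (\ref{cs}).
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{l2}
With probability tending to one, $\nabla^2F\ge c_0I$ everywhere. Moreover, $\|\hat v\|=O_P(\delta_n)$ and $\sum_i\hat u_i^4=O_P(n\delta_n^4)$. In particular, $\tau_n=\max_i|\hat u_i|=o_P(1)$.
\end{lemma}

\begin{proof}
Let $\hat v_i$ minimize $F_i(v)=F(v)-n^{-1}\ell_i(b_i+z_i^Tv)$, which does not involve the $i$-th observation. Put $\kappa_i=h_i\|z_i\|^2/n$. By (A.1), (A.2) and Lemma \ref{l1},
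\begin{equation}\label{small}
\E\sum_i(\kappa_i^2+b_i^4)\le Cn\delta_n^4\to0,
\end{equation}
so $\max_i\kappa_i$ and $\max_i|b_i|$ are $o_P(1)$. By (\ref{white})--(\ref{gram}), at every point
\[
\nabla^2F\ge\nabla^2F_i\ge2\Pn(zz^T)+Q-\kappa_iI\ge(2c_0-\xi_n-\kappa_i)I .
\]
We may therefore work on the event that all these Hessians are at least $c_0I$ and all $\kappa_i$ and $|b_i|$ are at most one. On this event each $\Phi\in\{F,F_1,\ldots,F_n\}$ has a unique minimizer $v_\Phi$, and $c_0\|v-v_\Phi\|^2\le(v-v_\Phi)^T\nabla\Phi(v)$. Thus
\begin{equation}\label{key}
\|v-v_\Phi\|\le c_0^{-1}\|\nabla\Phi(v)\|\qquad\text{for every }v .
\end{equation}
We use this inequality twice.

First take $v=0$. We have
\[
\nabla F(0)=-\Pn(sz)+\Pn[\{\ell'(b)+s\}z]-\E(hbz).
\]
The first term has mean squared norm at most $Cm/n$, since $\E(sz)=0$. The second has norm at most $C(\Pn b^2)^{1/2}$ by (\ref{cs}), since $|\ell_i'(b_i)+s_i|\le3h_i|b_i|$. The third has norm at most $\{\E(hb^2)\}^{1/2}$, since $\E(hzz^T)\le I$. So all three are $O_P(\delta_n)$. Also $\|\nabla F_i(0)-\nabla F(0)\|\le3h_i\|z_i\|/n$, and $\E\sum_i(h_i\|z_i\|/n)^2\le Cm/n$. Hence (\ref{key}) gives
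\begin{equation}\label{rate}
\|\hat v\|+\max_i\|\hat v_i\|=O_P(\delta_n).
\end{equation}

Now let $\check u_i=b_i+z_i^T\hat v_i$. This equals $\langle x_i,f_i\rangle$ for a function $f_i$ that is independent of $x_i$ and satisfies $\|f_i\|_X\le\delta_n+\|\hat v_i\|$. Applying (A.1) conditionally on the other observations, we get, for every $M$,
\[
\E\sum_i\check u_i^4\,\mathbf 1(\|\hat v_i\|\le M\delta_n)\le C(1+M)^4n\delta_n^4 .
\]
Together with (\ref{rate}) and Markov's inequality, this gives $\sum_i\check u_i^4=O_P(n\delta_n^4)$. In particular, $\max_i|\check u_i|\le1$ with probability tending to one.

Second, take $\Phi=F$ and $v=\hat v_i$ in (\ref{key}). Since $\nabla F(\hat v_i)=n^{-1}\ell_i'(\check u_i)z_i$,
\[
|\hat u_i-\check u_i|\le\|z_i\|\,\|\hat v-\hat v_i\|\le3\kappa_i/c_0 .
\]
By (\ref{small}), $\sum_i\kappa_i^4\le\sum_i\kappa_i^2=O_P(n\delta_n^4)$, and the lemma follows.
\end{proof}

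Lemma \ref{l2} gives existence, uniqueness and $\|\hat\beta-\beta\|_X\le\delta_n+\|\hat v\|=O_P(\delta_n)$. From now on we work on the event that $\tau_n\le1$, $\nabla^2F\ge c_0I$ and (\ref{cs}) holds. Its probability tends to one.

\medskip
\noindent\textbf{Linear expansion.}
By Taylor's formula, $\ell_i'(\hat u_i)=-s_i+h_i\hat u_i+h_ig_i$ with $|g_i|\le2\hat u_i^2$. Put $U=(\Pn-\E)(hbz)$ and $\Delta=(\Pn-\E)(hzz^T)$. The equation $\nabla F(\hat v)=0$ becomes
\begin{equation}\label{exp}
\hat v=\Pn(sz)-U-\Delta\hat v-\Pn(hgz).
\end{equation}
Take $a=\bH^{-1/2}\bB(t)$. Then $\hat\beta(t)-\beta_n(t)=a^T\hat v$ and, by (A.2),
\begin{equation}\label{var}
c|a|_\Sigma^2\le\E(s\,a^Tz)^2=n\sigma_n^2(t)\le C|a|_\Sigma^2 .
\end{equation}
The Cauchy--Schwarz inequality, (A.1) and (A.2) give
\begin{align*}
\E(a^TU)^2&\le n^{-1}\E\{h^2b^2(a^Tz)^2\}\le Cn^{-1}\delta_n^2|a|_\Sigma^2,\\
\E\|\Delta a\|^2&\le n^{-1}\E\{h^2\|z\|^2(a^Tz)^2\}\le Cn^{-1}m|a|_\Sigma^2 .
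\end{align*}
Since $m/n\le\delta_n^2$, the variable $W(t)=|a^TU|+\delta_n\|\Delta a\|+\delta_n^2|a|_\Sigma$ therefore satisfies
\[
\E W(t)^2\le C\delta_n^4|a|_\Sigma^2\le Cn\delta_n^4\,\sigma_n^2(t).
\]
By Lemma \ref{l2}, $\|\hat v\|=O_P(\delta_n)$ and $(\Pn g^2)^{1/2}=O_P(\delta_n^2)$. So (\ref{exp}) and (\ref{cs}) yield
\[
\hat\beta(t)-\beta_n(t)=Z_n(t)+R_n(t),\qquad Z_n(t)=\Pn(s\,a^Tz),
\]
where $|R_n(t)|\le O_P(1)W(t)$ and the $O_P(1)$ factor does not depend on $t$. By (A.3),
\begin{equation}\label{rem}
|R_n(t)|\le o_P(1)\sigma_n(t)\ \text{ for each }t,\qquad \|R_n\|_2\le o_P(1)\|\sigma_n\|_2 .
\end{equation}

\medskip
\noindent\textbf{Proof of (2).}
The variables $s_ia^Tz_i$ are independent and centered, with variance $n\sigma_n^2(t)$. Their fourth moment is at most $C|a|_\Sigma^4\le C\{n\sigma_n^2(t)\}^2$. Lyapunov's theorem gives $Z_n(t)/\sigma_n(t)\to N(0,1)$, and (\ref{rem}) gives the stated limit. A nonrandom shift preserves this limit if and only if it tends to zero, which is the criterion for (\ref{claim2}).

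\medskip
\noindent\textbf{Proof of (1).}
Let $T_n=\beta_n-\beta+Z_n$, so that $\E\|T_n\|_2^2=e_n^2$. With (\ref{rem}), this gives $\|\hat\beta-\beta\|_2=O_P(e_n)$.

Conversely, the fourth moment bound just used gives $\E Z_n(t)^4\le C\sigma_n^4(t)$, and hence $\E T_n(t)^4\le C\{\E T_n(t)^2\}^2$. By the Cauchy--Schwarz inequality,
\[
\E\|T_n\|_2^4=\iint\E\{T_n(t)^2T_n(u)^2\}\,\mathrm dt\,\mathrm du\le Ce_n^4 .
\]
The Paley--Zygmund inequality now gives $P(\|T_n\|_2\ge e_n/2)\ge c$. By (\ref{rem}), $\liminf_nP(\|\hat\beta-\beta\|_2\ge e_n/4)>0$. So $\|\hat\beta-\beta\|_2=O_P(\gamma_n)$ forces $e_n=O(\gamma_n)$.

\medskip
\noindent\textbf{Proof of (3).}
Let $J=\bH^{-1/2}\hat\bH\bH^{-1/2}=\nabla^2F(\hat v)\ge c_0I$. For an arbitrary vector $a$, put $\hat a=J^{-1}a$. All $o_P(1)$ terms below are uniform in $a$. We have
\[
(J-I)a=\Delta a+\Pn[\{\ell''(\hat u)-h\}(a^Tz)z],\qquad|\ell_i''(\hat u_i)-h_i|\le3\tau_nh_i .
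\]
So (\ref{gram}) and (\ref{cs}) give $\|\hat a-a\|\le c_0^{-1}\|(J-I)a\|\le o_P(1)|a|_\Sigma$. Next,
\[
|\ell_i'(\hat u_i)\hat a^Tz_i+s_ia^Tz_i|\le3h_i|(\hat a-a)^Tz_i|+3\tau_nh_i|a^Tz_i| .
\]
By (\ref{cs}), the root mean square of the right side over the sample is at most $o_P(1)|a|_\Sigma$. Now use the triangle inequality, (\ref{gram}) with $w=s^2$, and the bounds on $\E(s\,a^Tz)^2$ in (\ref{var}), which hold for every $a$. We obtain
\[
\Pn\{\ell'(\hat u)\hat a^Tz\}^2=\{1+o_P(1)\}\,\E(s\,a^Tz)^2 .
\]
For $a=\bH^{-1/2}\mu$ this reads $\mu^T\hat\bV\mu=\{1+o_P(1)\}\mu^T\bV\mu$, uniformly in $\mu$.\qed

\subsection*{S3. Proofs of Theorem \ref{th3} and of Remarks \ref{cond} and \ref{array}}

We use three standard facts on splines with equispaced knots. For the first two, see de Boor (2001) and Schumaker (2007, Chapters 4 and 6). For the third, see de Boor (1976).
\begin{enumerate}
\item[(i)] The $B_j$ are nonnegative and sum to one, and at most $p+1$ of them are nonzero on any knot interval. Each is supported on at most $p+1$ knot intervals, and $|B_j^{(q)}|\le CK^q$. Consequently $\int B_j\le C/K$, $(p+1)^{-1}\le\|\bB(t)\|^2\le1$ and $\|\bD_q\|_{\row}\le CK^{2q-1}$.
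\item[(ii)] Under (H.2), there is a spline $\beta_0=\bB^T\bt_0$ with $\|\beta_0-\beta\|_\infty\le CK^{-p-1}$, $\|\beta_0^{(q)}\|_\infty\le C$ and $\max_j|\theta_{0j}|\le C$.
\item[(iii)] The Gram matrix $\bD_0$ satisfies $\|\bD_0^{-1}\|_{\row}\le CK$.
\end{enumerate}
Under (H.5) and (H.6), fact (i) gives $\|\rho\bD_q\|_{\row}=o(1/K)$.

\begin{proof}[Proof of Theorem \ref{th3}]
By (\ref{center}),
\[
\bH(\bt_n-\bt_0)=\E(h_1\langle x_1,\beta-\beta_0\rangle\bB_1)-\rho\bD_q\bt_0 .
\]
By (A.4), (i) and (ii), every entry on the right is at most $C(K^{-d-1}+\rho K^{2q-1})$ in absolute value. Using (A.4) again, and then (H.5) and (H.6), we get
\[
\|\beta_n-\beta\|_\infty\le C(K^{-d}+\rho K^{2q})=o\{(K/n)^{1/2}\}.
\]
Assumption (A.4) also gives $\|f\|_X\le C\|f\|_\infty$. Hence $\delta_n^2=O(K/n)$ and (A.3) holds.

By (A.4) and (i), $\|\bH\|_{\row}\le C/K$. The row sum norm bounds the spectral radius, so all eigenvalues of $\bH$ lie between $c/K$ and $C/K$. For large $n$ the same holds for $\bH-\rho\bD_q$, and by (A.2) for $\bG$. Therefore $cK/n\le\sigma_n^2(t)\le CK/n$ uniformly in $t$. Both criteria of Theorem \ref{th2} are met.
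\end{proof}

\begin{proof}[Proof of (\ref{delta})]
The minimizing property of $\beta_n$ and (ii) give
\[
2\|\beta_n-\beta\|_X^2\le\E(h\langle X,\beta_0-\beta\rangle^2)+\rho\|\beta_0^{(q)}\|_2^2\le CK^{-2(p+1)}\E\|X\|_2^2+C\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark \ref{array}]
For the Gaussian design, $\E\{hX(t)X(u)\}=K\,\E(h)\bB(t)^T\bB(u)$, whose integral in $u$ is bounded by (i). Also $\bH=K\,\E(h)\bD_0^2+\rho\bD_q$. By (iii), the inverse of the first term has row sum norm $O(K)$, and a Neumann series gives the same bound for $\bH^{-1}$.

For a fixed law, $\|\bB_1\|^2\le\sum_j(\int B_j)(\int x_1^2B_j)\le C\|x_1\|_2^2/K$. So the $m\times m$ matrix $\bH-\rho\bD_q$ has trace $O(1/K)$, and its smallest eigenvalue is $O(K^{-2})$. Adding $\rho\bD_q$ raises this eigenvalue by $o(1/K)$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.7pc\itemindent=-1.7pc\itemsep=1pt}
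\small
\item Cardot H., Mas A. and Sarda P. (2007). CLT in functional linear regression models. {\it Probability Theory and Related Fields} {\bf138}, 325--361.
\item Chen K., Lin Y., Wang Z. and Ying Z. (2016). Least product relative error estimation. {\it Journal of Multivariate Analysis} {\bf144}, 91--98.
\item de Boor C. (1976). A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. {\it Mathematics of Computation} {\bf30}, 765--771.
\item de Boor C. (2001). {\it A Practical Guide to Splines}. Revised edition. Springer.
\item Devroye L. (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. {\it IEEE Transactions on Pattern Analysis and Machine Intelligence} {\bf4}, 154--157.
\item El Karoui N. (2013). Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: rigorous results. arXiv:1311.2445.
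\item El Karoui N., Bean D., Bickel P. J., Lim C. and Yu B. (2013). On robust regression with high-dimensional predictors. {\it Proceedings of the National Academy of Sciences} {\bf110}, 14557--14562.
\item Hall P. and Horowitz J. L. (2007). Methodology and convergence rates for functional linear regression. {\it Annals of Statistics} {\bf35}, 70--91.
\item He X. and Shao Q.-M. (2000). On parameters of increasing dimensions. {\it Journal of Multivariate Analysis} {\bf73}, 120--135.
\item Kuchibhotla A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.
\item Lei L., Bickel P. J. and El Karoui N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. {\it Probability Theory and Related Fields} {\bf172}, 983--1079.
\item Louart C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.
\item Mammen E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. {\it Annals of Statistics} {\bf17}, 382--400.
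\item Ostrovskii D. and Bach F. (2021). Finite-sample analysis of M-estimators using self-concordance. {\it Electronic Journal of Statistics} {\bf15}, 326--391.
\item Portnoy S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. {\it Annals of Statistics} {\bf13}, 1403--1417.
\item Schumaker L. L. (2007). {\it Spline Functions: Basic Theory}. Third edition. Cambridge University Press.
\item Shang Z. and Cheng G. (2015). Nonparametric inference in generalized functional linear models. {\it Annals of Statistics} {\bf43}, 1742--1773.
\item Yan Q. and Li H. (2023). Least product relative error estimation for functional multiplicative model and optimal subsampling. arXiv:2301.01076.
\item Yan Q., Li H. and Niu C. (2022). Optimal subsampling for functional quantile regression. arXiv:2205.02718.
\item Yuan M. and Cai T. T. (2010). A reproducing kernel Hilbert space approach to functional linear regression. {\it Annals of Statistics} {\bf38}, 3412--3444.
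\end{list}

\end{document}
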